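# ON THE COMPARISON OF CENSORING SCHEMES IN STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

We ask whether lighter random right censoring always gives a more precise solution of a stochastic optimization problem. Lifetimes and censoring times are independent and continuously distributed. If the last unit under observation is followed until failure, additional independent censoring increases the product-limit estimate in the convex order, at every sample size. A mere shortening of the censoring times need not do so.

We then consider finitely many undominated decisions, bounded continuous costs, a lifetime distribution of full support and a unique optimum. We determine, within a factor of 10, the worst-case enlargement of the sample needed under one censoring distribution to match the error exponent under another. If both leave a positive probability of never censoring, the enlargement is finite if and only if the first distribution function is Hölder continuous with respect to the second. In this sense slight late censoring can be arbitrarily worse than massive early censoring, for every decision rule that is consistent when the censoring distribution is unknown.

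*Keywords:* optimization, censored data, product-limit estimate, convex order, large deviations

*Classification:* 62N02, 90C15, 60E15, 60F10

## 1. INTRODUCTION

Let a decision $v\in V$ incur the cost $\varphi(Y,v)$, where $Y$ is a lifetime with distribution function $F$. The best attainable mean cost is

$$\phi^*(F)=\inf_{v}\phi_F(v),\qquad \phi_F(v)=\int\varphi(y,v)\,\mathrm dF(y).\tag{1}$$

When only a right-censored sample is available, $F$ is replaced in (1) by the product-limit estimate (PLE). Volf [13] proved consistency of this method and gave rates for the optimal cost. He also simulated two censoring schemes, expecting the heavier one to give less precise solutions. The present paper examines this expectation. When is one censoring distribution better than another for *every* optimization problem? And if it is not, how many additional observations make up the difference?

Classical results suggest that stochastically longer censoring times are always better. They decrease the limit variance of the PLE (Breslow and Crowley [2]). They also give a more informative experiment when the censoring distribution is held fixed (see Hollander, Proschan and Sconing [8] and Goel [7]).

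Less is known about the PLE outside the Gaussian approximation. Chen, Hollander and Langberg [3] computed its exact moments under proportional hazards. Stute and Wang [12] found a reverse supermartingale structure in the sample size, and Dinwoodie [5] studied its large deviations. Recently, Kumar and Mouchtaki [10] characterized the exact worst-case regret of the PLE decision in the newsvendor problem with fixed censoring levels. For complete data, the mean estimated optimal cost is monotone in the sample size (Mak, Morton and Wood [11]), and a wrong choice from a finite set has exponentially small probability (Kleywegt, Shapiro and Homem-de-Mello [9]). We know of no earlier comparison of two censoring distributions over all costs, either at a fixed sample size or at the level of error exponents with unknown censoring.

Section 2 introduces the model, and Section 3 contains the constructions on which the comparisons rest. The main results are in Section 4. Theorem 1 shows that the expectation is correct, at every sample size, when the censoring *hazards* are ordered. Theorem 2 identifies the best possible error exponent by standard large deviation tools. The principal result is Theorem 3, which compares these exponents for two arbitrary censoring distributions by an explicit formula. Section 5 gives examples in which longer follow-up is harmful.

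## 2. CENSORED SAMPLES, ESTIMATES AND DIVERGENCES

Fix $0<T\le\infty$ and regard $[0,T]$ as a compact interval. We identify a distribution $A$ with its distribution function and write $\overline A=1-A$.

A *lifetime distribution* is a distribution $F$ on $[0,T]$ without atoms. A *censoring distribution* is a distribution $G$ on $[0,T]$ with no atom in $[0,T)$ and with $\overline G(t)>0$ for $t<T$. Its mass at $T$ represents units that are never withdrawn. For independent $Y\sim F$ and $Z\sim G$ we observe $N$ independent copies of $X=\min(Y,Z)$, $\delta=1[Y\le Z]$. The law of $(X,\delta)$ is denoted by $P_{F,G}$.

We say that $G_2$ arises from $G_1$ by *additional censoring* if $\overline G_2/\overline G_1$ is non-increasing on $[0,T)$. This is the hazard rate order. It means that $G_2$ is the law of $\min(Z,U)$, where $Z\sim G_1$ and $U$ is independent of $Z$, with survival function $\overline G_2/\overline G_1$. It is stronger than the stochastic order $\overline G_2\le\overline G_1$.

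Index the units so that $X_1<\dots<X_N$. The PLE is given by

$$\overline F_N(t)=\prod_{i:\,X_i\le t}\Big(1-\frac{\delta_i}{N-i+1}\Big).$$

If $\delta_N=0$, some mass is left over. We write $\widehat F_N$ for any version that places it in $[X_N,T]$ according to the data. We write $F_N^\circ$, and speak of the *closed* PLE, for the version that places it at the lifetime $Y_N$. The closed PLE is observable if a unit is never withdrawn when it is the only one left. If the cost does not depend on $y$ beyond some age $t$, then $\widehat F_N$ and $F_N^\circ$ give the same criterion outside an event of probability $(1-\overline F(t)\overline G(t))^N$.

The following fact is a form of the martingale property of the PLE (Gill [6]). We give a direct proof.

**Proposition 1.** $EF_N^\circ=F$.

*Proof.* The case $N=1$ is clear. Given the smallest observation $(x,\delta)$, the other units form a sample from $F$ and $G$ conditioned on $(x,T]$. By induction, the conditional mean of $F_N^\circ$ has mass $\delta/N$ at $x$, and the rest is distributed as $F$ conditioned on $(x,T]$. This is also the conditional law of the lifetime of a unit chosen at random. Taking expectations gives $F$. □

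Let $D(A|B)$ be the Kullback–Leibler divergence. For distributions on $[0,T]$, let $D_t(A|B)$ be the divergence between their images under $y\mapsto\min(y,t)$. It is non-decreasing in $t$ and convex in $A$. Let $\mathrm{kl}(x,p)$ be the divergence between Bernoulli distributions with parameters $x$ and $p$. We shall use the elementary bounds

$$\mathrm{kl}(x,p)\ge x\ln(1/p)-\ln2,\tag{2}$$

$$b\,\mathrm{kl}(x,p)+M(1-x)\ge-b\ln\big(p+(1-p)e^{-M/b}\big),\qquad b>0,\ M\in R.\tag{3}$$

Put $p_A(s,t)=1-\overline A(t)/\overline A(s)$. If $G$ is a censoring distribution and $D(H|G)<\infty$, then $D_t(H|G)$ is continuous on $[0,T)$. The chain rule gives

$$D_t(H|G)-D_s(H|G)\ge\overline H(s)\,\mathrm{kl}\big(p_H(s,t),p_G(s,t)\big),\qquad s<t<T.\tag{4}$$

For arbitrary distributions $Q,H$ on $[0,T]$ define

$$J_G(Q,H)=D(P_{Q,H}|P_{F,G}).$$

This function is convex in each argument separately and does not exceed $D(Q|F)+D(H|G)$. The usual factorization of the censored likelihood yields the next formula.

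**Proposition 2.** If $P_{Q,H}\ll P_{F,G}$, in particular if $Q\ll F$ and $H\ll G$, then

$$J_G(Q,H)=\int D_z(Q|F)\,\mathrm dH(z)+\int D_y(H|G)\,\mathrm dQ(y).\tag{5}$$

*Proof.* Let $\tau=\sup\{t:\overline Q(t)\overline H(t)>0\}$. Under $P_{Q,H}$ the variable $X$ has no atoms, so $Q[\tau,T]\cdot H[\tau,T]=0$. On $[0,\tau)$ we have $Q\ll F$ and $H\ll G$. The log-likelihood ratio is the sum of

$$\delta\ln\frac{\mathrm dQ}{\mathrm dF}(X)+(1-\delta)\ln\frac{\overline Q(X)}{\overline F(X)}$$

and of the symmetric expression in $H,G$. Given $Z=z$, the displayed term is the log-likelihood ratio of $\min(Y,z)$. Its mean is $D_z(Q|F)$, and its negative part has mean at most 1. The other term is treated in the same way, given $Y=y$. □

## 3. PRELIMINARY RESULTS

We first show that additional censoring acts on the closed PLE as noise with conditional mean zero. For $G_1=G_2$ this is a variant of the result of Stute and Wang [12].

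**Proposition 3.** Let $G_2$ arise from $G_1$ by additional censoring and let $1\le n\le N$. Let $F^\circ_{N,1}$ be the closed PLE from $N$ observations censored by $G_1$, and $F^\circ_{n,2}$ that from $n$ observations censored by $G_2$. They can be defined on one probability space so that

$$E\big[F^\circ_{n,2}\mid\mathcal S\big]=F^\circ_{N,1},\tag{6}$$

where $\mathcal S$ is generated by the lifetimes and censoring times of the first sample. Given $\mathcal S$, the estimate $F^\circ_{n,2}$ takes finitely many values.

*Proof.* Take $n$ independent variables with survival function $\overline G_2/\overline G_1$ together with $N-n$ zeros. Let $U_1,\dots,U_N$ be their random permutation, independent of $\mathcal S$. The pairs

$$X_j'=\min(X_j,U_j),\qquad \delta'_j=\delta_j1[X_j\le U_j]$$

form a sample of size $n$ censored by $G_2$, apart from zeros that do not affect the PLE.

Index the units so that $X_1<\dots<X_N$. The $U_j$ remain exchangeable and independent of $\mathcal S$. The number at risk at time $X_i$ in the second sample is $R_i=\#\{j\ge i:U_j\ge X_i\}$. Let $B_i$ be further independent Bernoulli variables with means $1/(N-i+1)$. For $i<N$ put

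$$\lambda_i=\delta_i\,\frac{1[U_i\ge X_i]}{R_i}\quad\text{if }R_i>0,\qquad\lambda_i=\delta_iB_i\quad\text{if }R_i=0.$$

Let $F'$ have mass $\lambda_i\prod_{j<i}(1-\lambda_j)$ at $X_i$ for $i<N$, and the remaining mass at $Y_N$.

Condition on $\mathcal S$, on $U_j,B_j$ for $j<i$, and on the unordered collection $U_i,\dots,U_N$. This determines $R_i$ and $\lambda_1,\dots,\lambda_{i-1}$, while $U_i$ is a uniform draw from the collection. In both cases the conditional mean of $\lambda_i$ is therefore $\delta_i/(N-i+1)$. Successive conditioning gives $E[F'\mid\mathcal S]=F^\circ_{N,1}$.

It remains to identify the law of $F'$. Let $\omega=\max_jX_j'$. Since $R_i>0$ exactly when $X_i\le\omega$, the distribution $F'$ agrees on $[0,\omega]$ with the PLE of the second sample. If the observation at $\omega$ is censored, the leftover mass lies at a single point $\xi$. We must show that, given the second sample, $\xi$ has the law $F$ conditioned on $(\omega,T]$.

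Return to the original labels and let $\Lambda=\{j:X_j>\omega\}$. Condition on all $U_j$, on $\Lambda$, and on $(X_j,\delta_j)$ for $j\notin\Lambda$. This determines the second sample, because $X'_j=U_j$ for $j\in\Lambda$. The only restriction on a unit in $\Lambda$ is $X_j>\omega$. Hence these units form a sample from $F$ and $G_1$ conditioned on $(\omega,T]$.

If $\Lambda\ne\emptyset$, the $B_i$ draw $\xi$ from the closed PLE of that sample, and Proposition 1 gives the required law. If $\Lambda=\emptyset$, then $\xi$ is the lifetime of a unit censored at $\omega$, which has the same law. □

Let now $V$ be finite and the costs bounded. A *rule* is a sequence of decisions $v_N$ computed from $N$ censored observations. We call it *consistent* if, for every lifetime distribution and every censoring distribution, the probability that $v_N$ is optimal tends to 1. The next bound is Bahadur's change of measure argument (see [1]), in which the censoring distribution is changed as well.

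**Proposition 4.** Let $D(Q|F)<\infty$, $D(H|G)<\infty$, and let $v^*$ not be optimal for $Q$. Then every consistent rule satisfies, under $F$ and $G$,

$$\limsup_{N\to\infty}-\frac1N\ln P(v_N\ne v^*)\le J_G(Q,H).$$

*Proof.* For $0<\varepsilon<1$, the mixture $H_\varepsilon=(1-\varepsilon)H+\varepsilon G$ is a censoring distribution. Under $Q$ and $H_\varepsilon$ the event $\{v_N\neq v^*\}$ therefore has probability $\pi_N\to1$. Data processing, (2) and convexity give

$$\pi_N\ln\frac1{P(v_N\ne v^*)}-\ln2\le NJ_G(Q,H_\varepsilon)\le N\big(J_G(Q,H)+\varepsilon D(Q|F)\big).$$

Divide by $N$, and let $N\to\infty$ and then $\varepsilon\to0$. □

Consider next $0\le s<t<T$ with $G(s)<G(t)$. Let $G^{s,t}$ agree with $G$ on $[0,s]$ and have all its remaining mass in $(s,t]$, proportionally to $G$. Its divergence from $G$ equals

$$L_G(s,t)=\overline G(s)\ln\frac{\overline G(s)}{G(t)-G(s)}.\tag{7}$$

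This is the price, in divergence, of withdrawing all remaining units between the ages $s$ and $t$. We put $L_G(s,t)=\infty$ if $G(s)=G(t)$, and define

$$\beta(G_1,G_2)=\max\Big\{1,\ \sup\frac{L_{G_2}(s,t)}{L_{G_1}(s,t)}\Big\},\tag{8}$$

the supremum being over $0\le s<t<T$ with $G_1(s)<G_1(t)$. These special distortions of the censoring distribution turn out to control all others.

**Proposition 5.** Let $\beta=\beta(G_1,G_2)<\infty$ and $D(H|G_1)<\infty$. Then there is a distribution $H_2$ such that, for all $y\in[0,T]$,

$$\overline H_2(y)\le10\beta\,\overline H(y),\qquad D_y(H_2|G_2)\le10\beta\,D_y(H|G_1).\tag{9}$$

*Proof.* We have $L_G(0,t)=-\ln(1-\overline G(t))$, and $-\ln(1-x)/x$ is increasing. Hence (8) implies $\overline G_2\le\beta\overline G_1$.

Put $r=\overline H/\overline G_1$ and $d(t)=D_t(H|G_1)$. Both are continuous on $[0,T)$, and $r(0)=1$. If $r>1/10$ throughout, take $H_2=G_2$. Otherwise let $t_0$ and $t_*$ be the first times at which $r$ equals $1/3$ and $1/10$, respectively. From $a\ln(a/b)\ge a-b$ we obtain

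$$d_0:=d(t_0)\ge\mathrm{kl}\big(\overline H(t_0),3\overline H(t_0)\big)\ge(2-\ln3)\overline H(t_0)>0.$$

In particular, $\overline H(t_0)\ln2\le\frac79d_0$. Divide $[t_0,t_*]$ at the times when $d$ doubles. That is, choose $t_0<t_1<\dots<t_m=t_*$ with $d(t_i)=2^id_0$ for $i<m$ and $d(t_m)\le2^md_0$. Put

$$w_i=\big(r(t_i)-r(t_{i+1})\big)_+,\qquad W=\sum_{i<m}w_i\ge\frac13-\frac1{10}=\frac7{30}.$$

Fix $i$ with $w_i>0$. Write $\theta=w_i/r(t_i)$, $p=p_{G_1}(t_i,t_{i+1})$ and $\pi=p_H(t_i,t_{i+1})$. Then $\pi=\theta+(1-\theta)p$, and $p>0$ because $H\ll G_1$. Using $\pi\ge\theta$, $\pi\ge(1-\theta)p$ and $1-\pi=(1-\theta)(1-p)$, we get

$$\mathrm{kl}(\pi,p)\ge\theta\ln\frac\theta p+(1-\theta)\ln(1-\theta)\ge\theta\ln\frac1p-\ln2.$$

Multiply by $\overline H(t_i)\le\overline H(t_0)$ and apply (4). The result is

$$w_iL_{G_1}(t_i,t_{i+1})\le d(t_{i+1})-d(t_i)+\tfrac79d_0.\tag{10}$$

Since $\beta<\infty$, the value $L_{G_2}(t_i,t_{i+1})$ is finite too, and we may define

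$$H_2=\sum_{i:\,w_i>0}\frac{w_i}W\,G_2^{t_i,t_{i+1}}.$$

For $y\ge t_*$ we have $\overline H_2(y)=0$. For $y<t_*$ we have $\overline H_2(y)\le\overline G_2(y)\le\beta\overline G_1(y)\le10\beta\overline H(y)$. This is the first inequality in (9).

The divergence $D_y(G_2^{s,t}|G_2)$ vanishes for $y\le s$ and never exceeds $L_{G_2}(s,t)$. Thus the second inequality is trivial for $y\le t_0$. For $y>t_0$, let $i<m$ be the largest index with $t_i<y$. By convexity, (8) and (10),

$$D_y(H_2|G_2)\le\frac{30\beta}7\Big(2^{i+1}-1+\frac79(i+1)\Big)d_0\le10\beta\,2^id_0\le10\beta\,d(y).$$

The middle step is the inequality $7i-2\le3\cdot2^i$, valid for all integers $i\ge0$. □

## 4. MAIN RESULTS

### 4.1. Optimal costs at a fixed sample size

In this part $V$ is arbitrary, and the optimal values are assumed measurable.

**Theorem 1.** Let $G_2$ arise from $G_1$ by additional censoring and let $1\le n\le N$.

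1. For every measurable convex functional $\Psi\ge0$ of a distribution,
$$E\Psi(F^\circ_{N,1})\le E\Psi(F^\circ_{n,2}).$$
2. If $\sup_v|\varphi(y,v)|$ is bounded by an $F$-integrable function, then
$$E\phi^*(F^\circ_{n,2})\le E\phi^*(F^\circ_{N,1})\le\phi^*(F).$$
3. If, moreover, $\varphi\ge0$, statement 2 also holds for the ordinary PLE with the leftover mass omitted.

*Proof.* By Proposition 3, $F^\circ_{N,1}$ is a finite convex combination of the conditional values of $F^\circ_{n,2}$. Jensen's inequality gives statement 1. As $\phi^*$ is concave, it also gives the first inequality of statement 2. The second follows from Proposition 1.

For statement 3, let $S$ be the set of observed failure times of the first sample. The first ordinary PLE is the restriction of $F^\circ_{N,1}$ to $S$. The second is at most the restriction of $F^\circ_{n,2}$ to $S$. By (6), the conditional mean of the second criterion does not exceed the first criterion, for each $v$. Take the infimum over $v$ and then the expectation. Finally, omitting mass cannot increase a non-negative cost, so the bound $\phi^*(F)$ remains valid. □

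Thus additional censoring makes the estimated optimal cost more optimistic. For the closed PLE it also cannot decrease any moment of order at least one of the uniform error $\sup_v|\phi_{F^\circ_N}(v)-\phi_F(v)|$, or of the Wasserstein distance used in [13]. Complete data correspond to $G_1$ concentrated at $T$. Section 5 shows that the hypothesis cannot be weakened to $\overline G_2\le\overline G_1$ for any $n=N\ge3$.

### 4.2. Probability of a wrong decision

For the remaining results we make the following assumptions.

**A1.** $V$ is finite with at least two elements, and each $\varphi(\cdot,v)$ is continuous on the compact interval $[0,T]$.

**A2.** No decision is dominated: for $v\ne w$ there is $y$ with $\varphi(y,v)<\varphi(y,w)$.

**A3.** The lifetime distribution $F$ is strictly increasing on $[0,T]$, and (1) has a unique solution $v^*$.

Let $\mathcal Q$ be the set of distributions $Q$ with $D(Q|F)<\infty$ for which $v^*$ is not optimal. Define

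$$I(G)=\inf\{J_G(Q,H):\ Q\in\mathcal Q,\ D(H|G)<\infty\}.\tag{11}$$

The following lemma deals with limiting cases, including those in which the risk set is exhausted before $T$.

**Lemma 1.** Let A1–A3 hold. Let $Q,H$ be any distributions on $[0,T]$ such that $\phi_Q(v)\le\phi_Q(v^*)$ for some $v\ne v^*$. Then $J_G(Q,H)\ge I(G)$.

*Proof.* Assume $J_G(Q,H)<\infty$ and put $\Delta=\varphi(\cdot,v)-\varphi(\cdot,v^*)$. We first find $Q_k,H_k$, at finite divergence from $F,G$, such that

$$\limsup_kJ_G(Q_k,H_k)\le J_G(Q,H),\qquad\varepsilon_k\big(1+D(H_k|G)\big)\to0,\tag{12}$$

where $\varepsilon_k=(\int\Delta\,\mathrm dQ_k)_+$.

Take $\tau$ from the proof of Proposition 2 and let $t_k\uparrow\tau$, $t_k<\tau$. Let $Q_k,H_k$ agree with $Q,H$ on $[0,t_k]$ and be proportional to $F,G$ afterwards. Then $D_z(Q_k|F)=D_{\min(z,t_k)}(Q|F)$, and similarly for $H_k$. By (5) these divergences are finite, and $J_G(Q_k,H_k)\le J_G(Q,H)$.

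If $Q[\tau,T]=0$, then $\varepsilon_k\le2\|\Delta\|_\infty\overline Q(t_k)\to0$ and

$$\overline Q(t_k)D(H_k|G)\le\int_{(t_k,\tau)}D_y(H|G)\,\mathrm dQ(y)\to0.$$

Hence (12) holds.

If $Q[\tau,T]>0$, then $H$ is carried by $[0,\tau)$, and (5) shows that $D(H|G)<\infty$. When $\tau=T$, we have $Q_k\to Q$ weakly, and (12) holds again.

When $\tau<T$, we take $H_k=H$ instead. We also redistribute the mass of $Q_k$ on $[\tau,T]$, with a bounded density with respect to $F$, so that $Q_k\to Q$ weakly. This is possible by A3. The first integral in (5) is still at most that for $Q,H$. The second converges to that for $Q,H$, because its integrand is a bounded function of $\min(y,\tau)$, whose law converges in total variation. This proves (12) in all cases.

Let $Q^-$ be $F$ conditioned on $\{\Delta<0\}$, a set of positive probability by A1–A3. Put $c=-\int\Delta\,\mathrm dQ^->0$. Choose $\eta_k>\varepsilon_k/c$ with $\eta_k(1+D(H_k|G))\to0$. For large $k$ the mixture $(1-\eta_k)Q_k+\eta_kQ^-$ belongs to $\mathcal Q$. By convexity,

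$$I(G)\le J_G(Q_k,H_k)+\eta_k\big(D(Q^-|F)+D(H_k|G)\big).$$

Let $k\to\infty$. □

**Theorem 2.** Let A1–A3 hold and let $v_N^*$ minimize $\phi_{\widehat F_N}$. Then $0<I(G)<\infty$ and

$$\lim_{N\to\infty}-\frac1N\ln P(v_N^*\ne v^*)=I(G).$$

For every consistent rule, the corresponding upper limit is at most $I(G)$.

*Proof.* The last statement follows from Proposition 4. It applies to $v_N^*$, since the PLE converges weakly in probability for every lifetime and censoring distribution [2, 12]. The set $\mathcal Q$ contains $Q^-$ from the preceding proof, so $I(G)<\infty$.

Let $\mathcal A$ be the weakly closed set of all $Q$ with $\phi_Q(v)\le\phi_Q(v^*)$ for some $v\ne v^*$. Consider triples $(Y,Z,\delta)$ in which $Y,Z$ are independent, the law of $Y$ is in $\mathcal A$, $Y\le Z$ when $\delta=1$, and $Y\ge Z$ when $\delta=0$. Their laws form a weakly compact set. So do the resulting laws of $(\min(Y,Z),\delta)$. Denote the latter set by $\Gamma$.

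The empirical distribution of the data is obtained from such a triple by drawing $Y$ from $\widehat F_N$ and $Z$ from a completed PLE with indicators $1-\delta_i$, a possible tie being resolved by $\delta_N$. Indeed, the product of the two survival functions is the empirical survival function of the $X_i$. Consequently the empirical distribution lies in $\Gamma$ whenever $v_N^*\ne v^*$. Sanov's upper bound for weakly closed sets ([4], Theorem 6.2.10) gives

$$\liminf_{N\to\infty}-\frac1N\ln P(v_N^*\ne v^*)\ge\min_{P'\in\Gamma}D(P'|P_{F,G}).$$

If $P'\in\Gamma$ has finite divergence, then $\min(Y,Z)$ has no atoms. Ties then have probability zero, and $P'=P_{Q,H}$ with $Q\in\mathcal A$. By Lemma 1 and the inclusion $\mathcal Q\subset\mathcal A$, the minimum equals $I(G)$.

If it were zero, we would have $P_{Q,H}=P_{F,G}$ for some $Q\in\mathcal A$. Then $\overline H>0$ on $[0,T)$, and (5) gives $Q=F$, contrary to A3. □

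### 4.3. Comparison of two censoring distributions

By Theorem 2, $cN$ observations censored by $G_1$ are exponentially at least as reliable as $N$ observations censored by $G_2$ exactly when $cI(G_1)\ge I(G_2)$. Let $\rho(G_1,G_2)\in[1,\infty]$ be the least $c\ge1$ for which this holds in all problems $(F,V,\varphi)$ satisfying A1–A3.

**Theorem 3.** For any two censoring distributions,

$$\beta(G_1,G_2)\le\rho(G_1,G_2)\le10\,\beta(G_1,G_2),$$

where $\beta$ is given by (7) and (8). The lower bound needs only problems with two decisions and Lipschitz costs. If $G_2$ arises from $G_1$ by additional censoring, then $\rho(G_1,G_2)=1$.

*Proof. Upper bounds.* Let $\beta<\infty$. Take $Q,H$ admissible in (11) for $G_1$, and $H_2$ from Proposition 5. The function $z\mapsto D_z(Q|F)$ is non-negative and non-decreasing. Hence the two inequalities in (9) control the two integrals in (5), and

$$J_{G_2}(Q,H_2)\le10\beta\,J_{G_1}(Q,H).$$

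Therefore $I(G_2)\le10\beta I(G_1)$.

Under additional censoring take instead $\overline H_2=\overline H\,\overline G_2/\overline G_1$. Censoring by the independent variable $U$ carries $P_{Q,H}$ to $P_{Q,H_2}$ and $P_{F,G_1}$ to $P_{F,G_2}$. Data processing gives $D(H_2|G_2)<\infty$ and $I(G_2)\le I(G_1)$.

*Lower bound.* Fix $s<t<T$ with $G_1(s)<G_1(t)$. By continuity we may assume $s>0$. Choose $s<s'<t'<t$ with $G_1(s')<G_1(t')$, and numbers $0<\eta<\sigma<1/4$. Let $F$ be a strictly increasing lifetime distribution with

$$F(s)=\eta,\qquad\overline F(s')=\sigma+2\eta,\qquad\overline F(t')=\sigma+\eta,\qquad\overline F(t)=\sigma.$$

Let $\chi$ be a Lipschitz function with values in $[0,1]$, vanishing outside $(t',t)$ and equal to 1 on a subinterval. Put $V=\{0,1\}$, $\varphi(y,0)=\chi(y)$ and $\varphi(y,1)=\sigma$. Then A1–A3 hold with $v^*=0$.

Let $Q$ agree with $F$ on $[0,t']$ and have its remaining mass on $\{\chi=1\}$, proportionally to $F$. Then $Q\in\mathcal Q$. With $H=G_1^{s',t'}$ the first integral in (5) vanishes, and we obtain

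$$I(G_1)\le(\sigma+2\eta)L_{G_1}(s',t').\tag{13}$$

Now write $G=G_2$ and $p=p_G(s,t)$, and take any $Q,H$ admissible in (11). Necessarily $Q(t)-Q(t')>\sigma$. Fix $0<\varepsilon<\sigma$, and let $\eta$ be so small that $M=\varepsilon\ln(1/\eta)-\ln2$ is positive. By (2), $D_u(Q|F)\ge M$ whenever an interval ending at $u$ has $Q$-mass $\varepsilon$ and $F$-mass at most $\eta$.

If $Q(s)\ge\varepsilon$, choose $u\le s$ with $Q(u)=\varepsilon$. Then (3)–(5) give

$$J_G(Q,H)\ge M\overline H(u)+(1-\varepsilon)\,\mathrm{kl}(H(u),G(u))\ge-(1-\varepsilon)\ln\big(G(s)+e^{-M}\big).$$

If $Q(s)<\varepsilon$, choose $u\in(t',t)$ with $Q(u)-Q(t')=\varepsilon$. Then $\overline Q(u)\ge\sigma-\varepsilon$. With $x=p_H(s,u)$, formulas (4) and (5) give

$$J_G(Q,H)\ge(1-\varepsilon)\,\mathrm{kl}(H(s),G(s))+\overline H(s)\big[(\sigma-\varepsilon)\,\mathrm{kl}(x,p_G(s,u))+M(1-x)\big].$$

Apply (3) first to the bracket, using $p_G(s,u)\le p$, and then to the whole expression. This yields

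$$J_G(Q,H)\ge-(1-\varepsilon)\ln\Big(G(s)+\overline G(s)\,(p+e^{-M})^{(\sigma-\varepsilon)/(1-\varepsilon)}\Big).$$

Both bounds are uniform in $Q$ and $H$. Let $\eta\to0$ and then $\varepsilon\to0$. Together with (13) we get

$$\rho(G_1,G_2)\ge\frac{-\ln\big(G_2(s)+\overline G_2(s)\,p^\sigma\big)}{\sigma L_{G_1}(s',t')}.$$

As $\sigma\to0$, the right side tends to $L_{G_2}(s,t)/L_{G_1}(s',t')$, also when $p=0$. Finally let $s'\downarrow s$ and $t'\uparrow t$. □

**Corollary 1.** Let both $G_1$ and $G_2$ have positive mass at $T$. Then $\rho(G_1,G_2)<\infty$ if and only if there are $C,\alpha>0$ such that

$$G_1(t)-G_1(s)\le C\big(G_2(t)-G_2(s)\big)^\alpha\qquad\text{for all }0\le s<t<T.$$

*Proof.* On $[0,T)$ we have $\overline G_i\ge c>0$, and so $p_{G_i}\le1-c$. Hence $L_{G_i}(s,t)$ lies between two positive constant multiples of $1-\ln(G_i(t)-G_i(s))$. Boundedness of the ratio in (8) is then equivalent to the stated inequality. □

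**Corollary 2.** Let $0\le s<t<T$.

1. If $G_1(s)<G_2(s)$ and $G_1(t)=G_2(t)$, then $\rho(G_1,G_2)>1$.
2. If $G_1(s)<G_1(t)$ and $G_2(s)=G_2(t)$, then $\rho(G_1,G_2)=\infty$.

*Proof.* With $x=\overline G(s)$ and $y=\overline G(t)$, we have $L_G(s,t)=\sum_{k\ge1}y^k/(kx^{k-1})$. This is strictly decreasing in $x$ and infinite for $x=y$. Apply Theorem 3. □

The first statement covers every postponement of withdrawals within an interval ending before $T$. Each such postponement makes, in some problem, *every* consistent rule exponentially less reliable than the PLE decision was before.

**Remark 1.** This does not contradict the comparison of experiments mentioned in the Introduction. If $\overline G_2\le\overline G_1$, data censored by $G_2$ can be simulated from data censored by $G_1$: draw the unobserved censoring times from their conditional law and shorten all of them by the quantile coupling. The simulation, however, requires knowledge of $G_1$. Additional censoring requires no such knowledge.

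## 5. EXAMPLES

In the first two examples $T=5$. Under *early* censoring, a fraction $p$ of the censoring distribution is uniform on $(0,1)$. Under *late* censoring it is uniform on $(2,3)$. The rest is at $T$.

**Fixed sample size.** Let $F$ have mass $1-\sigma$ uniformly on $(1,2)$ and mass $\sigma$ uniformly on $(3,5)$. Put

$$h(y)=\sqrt2\sin\big(\pi(y-3)_+\big),\qquad\varphi(y,v)=v^2-2vh(y),\quad|v|\le2.$$

Then $\phi^*(F)=0$, and the closed PLE gives $v_N=\int h\,\mathrm dF_N^\circ$. The true excess cost $\phi_F(v_N)$ and the optimism $-\phi^*(F_N^\circ)$ both equal $v_N^2$.

Let $a_k=E[k/\max(\xi_k,1)]$, where $\xi_k$ is binomial with parameters $k$ and $1-p$. Under early censoring, $F_N^\circ$ is an empirical distribution of $\max(\xi_N,1)$ lifetimes, so $Ev_N^2=\sigma a_N/N$. Under late censoring, let $K$ units survive age 2. Their mass $K/N$ is shared by those retained, and

$$Ev_N^2=\frac{E[Ka_K]}{N^2}=\frac\sigma N\Big(a_N+(N-1)(1-\sigma)(a_{N-1}-a_N)+O\big((1-\sigma)^2\big)\Big).$$

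For $k\ge2$ we have $a_k=1+pk/(k-1)+O(p^2)$. Thus, for every $N\ge3$, a small $p$ gives $a_{N-1}>a_N$. For $\sigma$ close to 1 the longer follow-up is then strictly worse in both respects.

**One percent against one half.** Let $F$ have masses $0.9$, $10^{-4}$ and $0.0999$, uniformly on $(1,2)$, $(3,3.5)$ and $(4,5)$, respectively. A failure in the second interval causes a unit loss, and other failures cause none. Full protection costs $0.099$, and it is optimal not to buy it. Since $F$ has gaps, we argue directly rather than through Theorem 2.

Under early censoring with $p=1/2$, half of the sample is lost on average. Chernoff's bound, conditionally on the number of retained units, shows that the PLE decision is wrong with probability at most

$$\Big(\tfrac12+\tfrac12e^{-\mathrm{kl}(0.099,\,10^{-4})}\Big)^N\le e^{-0.251N}.$$

Under late censoring with $p=1/10$, the censoring times are stochastically longer, and on average only 1 % of the observations are censored. Apply Proposition 4 with $H=G^{2,3}$, and with $Q$ obtained from $F$ by moving the mass of $(4,5)$ uniformly to $(3,3.5)$. By (5), $J_G(Q,H)=0.1\ln10<0.231$. Hence every consistent rule is wrong with probability at least $e^{-0.231N}$ for large $N$.

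The reason is that only about $N/10$ units reach age 2. An accidental withdrawal of nearly all of them is therefore comparatively likely. It leaves the decision to the few that remain, and a consistent rule cannot dismiss such data, because they are typical under another censoring distribution.

**The schemes simulated in [13].** Let $G_1$ be uniform on $[0,250]$ and let $\overline G_2(t)=\exp(-(t/80)^2)$. In [13] they censor about 36 % and 60 % of the data. Consider lifetimes bounded by $T=200$, with the censoring mass beyond $T$ moved to $T$.

On this range $\overline G_2/\overline G_1<1.03$. The limit variance $\overline F(t)^2\int_0^t\mathrm dF/(\overline F^2\overline G)$ of the PLE is thus never more than 3 % larger under $G_1$ than under $G_2$. On the other hand,

$$\frac{L_{G_2}(0,t)}{L_{G_1}(0,t)}=\frac{\ln G_2(t)}{\ln G_1(t)}\to2\qquad\text{as }t\to0.$$

So $\rho(G_1,G_2)\ge2$: in the worst case the apparently lighter scheme needs at least twice as many observations. By Corollary 1 with $\alpha=1/2$, some finite multiple always suffices.

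## 6. CONCLUSION

An additional independent cause of withdrawal never improves a convex risk of the closed PLE, nor, under A1–A3, the error exponent of the decision. Earlier withdrawal, in contrast, can improve both. For error exponents, the worst-case comparison of two schemes is determined within a factor of 10 by the price (7) of emptying the risk set on a single interval. This comparison concerns all consistent rules, because the PLE decision attains the best exponent.

We do not claim that the constant 10 is sharp. A necessary and sufficient condition for $\rho=1$ also remains open. By Theorem 3 it lies between the hazard rate order and the condition $\beta=1$.
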